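\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\bigO}{\mathcal O}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Orth}{Orth}
\DeclareMathOperator{\Tr}{Tr}

\title{Coin Betting Meets Muon: Universal Stepsizes\\ and Batch Sizes for Orthogonal Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaGO equips the orthogonal updates of Muon with an AdaGrad-type stepsize. When tuned to the horizon $T$, it converges at the rate $\bigO(T^{-1/4})$ for Lipschitz gradients and noise of bounded variance. We replace this guarantee by one that holds for an arbitrary smoothness modulus and arbitrary noise with a bounded first moment. Let $\omega(\rho)$ bound the change of the gradient over spectral distance $\rho$, let $\sigma(N)$ be the nuclear-norm error of a batch of size $N$, and let $\Delta$ be the initial gap. Our algorithm, UniGO, is given none of $\omega,\sigma,\Delta,T$. After $T$ stochastic gradients, its expected average gradient norm is $\bigO\bigl(\sigma(N)+\omega(\rho)+\Delta N/(\rho T)\bigr)$ plus an explicit remainder, simultaneously for all $N$ and $\rho$ and with an absolute constant. We also prove a lower bound that matches the optimized leading term, in large dimension, for every concave modulus and every regular noise profile. In particular, one algorithm attains the minimax rate for all H\"older exponents, tail indices and noise levels, with no logarithmic loss in the leading term. The upper bound also covers $(L_0,L_1)$-smooth losses.
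\end{abstract}

\section{Introduction}
Most weights of a neural network form matrices, and the Muon optimizer \cite{muon} uses this structure to choose its update direction. If $M\in\R^{m\times n}$ has compact singular value decomposition $U\Sigma V^\top$, its orthogonalization is $\Orth(M):=UV^\top$, with $\Orth(0):=0$. In terms of the spectral norm $\norm{\cdot}_2$, the nuclear norm $\norm{\cdot}_*$ and the trace inner product,
\begin{equation}\label{eq:orth}
\norm{\Orth(M)}_2\le1,\qquad \ip{M}{\Orth(M)}=\norm M_*.
\end{equation}
Orthogonalization discards scale. A method built on it must therefore decide separately how far to move and how many stochastic gradients to average.

Zhang, Liu and Schaeffer \cite{adago} address the first decision with AdaGO. Given stochastic gradients $G_t$ of a loss $\cL$ and the momentum $M_t=\mu M_{t-1}+(1-\mu)G_t$, it sets
\[
v_t^2=v_{t-1}^2+\min\{\norm{G_t},\gamma\}^2,\qquad
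\Theta_t=\Theta_{t-1}-\max\Bigl\{\epsilon,\eta\frac{\min\{\norm{G_t},\gamma\}}{v_t}\Bigr\}\Orth(M_t).
\]
Write $r:=\min\{m,n\}$ and let $\Delta$ be the initial gap. Their main result \cite[Theorem 3.3]{adago} assumes
\begin{equation}\label{eq:standard}
\norm{\nabla\cL(\Theta)-\nabla\cL(\Theta')}_*\le L\norm{\Theta-\Theta'}_2,\qquad
\E\norm{G_t-\nabla\cL(\Theta_{t-1})}_F^2\le\kappa^2.
\end{equation}
With $\epsilon=T^{-3/4}$, $1-\mu=T^{-1/2}$ and $\eta=T^{-3/8-c}$ for some $c>0$, it gives, for large $T$,
\begin{equation}\label{eq:adago}
\frac1T\sum_{t=1}^T\E\norm{\nabla\cL(\Theta_{t-1})}_*=\bigO\Bigl(\frac{\Delta+\kappa\sqrt r+L}{T^{1/4}}\Bigr).
\end{equation}
This rate is produced by the floor $\epsilon$ and the momentum $\mu$, whose exponents are chosen for the class \eqref{eq:standard}. It does not improve when the noise vanishes (Appendix~\ref{app:example}). H\"older gradients or heavy tails call for other exponents, which depend on properties of the problem that are rarely known. We show that a single method with orthogonal updates can adapt to the entire smoothness modulus and the entire noise profile, and we determine the best possible rate in these terms.

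\subsection{Related work}
Among adaptive variants of Muon, NAMO \cite{namo} has a noise-dependent bound that reaches $\bigO(T^{-1/4})$ with batches of order $\kappa^2\sqrt T$. OptMuon \cite{optmuon} is closest to our setting. Under Lipschitz smoothness and bounded variance it attains $\widetilde\bigO(T^{-1/2}+\kappa^{1/2}T^{-1/4})$ without knowing $L$, $\kappa$ or $T$. Muon tuned to the problem is minimax optimal for Lipschitz gradients and noise with a $p$th moment \cite{zhanglin,hps}, and \cite{iiduka} proves its convergence for H\"older gradients under heavy tails with prescribed schedules.

In Euclidean geometry with Lipschitz gradients, parameter-free methods match tuned SGD up to logarithmic factors \cite{attia,khaled,zhao}. Untuned normalized SGD converges under heavy tails, but the exponents proved in \cite{hfh,liuzhou} are suboptimal for an unknown $p<2$. Adaptation to unknown moment orders is obtained in \cite{avr} in the variance-reduction setting. For $(L_0,L_1)$-smooth losses, the parameter-agnostic stochastic bound of \cite{hylh} has an exponential factor in $L_1$. Adaptation to an unknown H\"older exponent is classical in convex optimization \cite{nesterov}.

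Our algorithm borrows several ideas. Treating the stepsize as a fraction of a gambler's wealth comes from coin betting \cite{op,ot,mechanic}, and adjusting it by gradient alignment comes from hypergradient descent \cite{baydin}. Estimating a decrease by a gradient at a random point of a segment is used in \cite{zljsj,cmo}. Inner-product tests for the batch size appear in \cite{bbn}. What we add is a coupling of the stepsize and batch size updates, and an analysis showing that it competes with every fixed tuning.

Our lower bound starts from the smoothed maxima of Guzm\'an and Nemirovski \cite{gn}. These yield noiseless H\"older lower bounds in $\ell_\infty$ and spectral geometry up to logarithms; see also \cite{dg} for gradient norms. We use an asymmetric smoothing that avoids the logarithm, together with random directions and a Bernoulli oracle as in \cite{carmon,arjevani}.

\subsection{Contributions and organization}
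Theorem~\ref{thm:main} shows that UniGO matches the guarantee of every fixed batch size and step length, up to an absolute constant and an additive remainder. Theorem~\ref{thm:lower} shows that the best of these guarantees is the minimax risk. To our knowledge, neither result was available for general moduli and noise profiles. Theorem~\ref{thm:rates} gives explicit rates. In the special case \eqref{eq:standard}, it improves \eqref{eq:adago} to
\begin{equation}\label{eq:special}
\bigO\Bigl(\Bigl(\frac{r\kappa^2L\Delta}{T}\Bigr)^{1/4}+\sqrt{\frac{L\Delta}T}\Bigr)+\text{lower-order terms}.
\end{equation}
These guarantees concern a new algorithm. Unlike AdaGO, it uses adaptive batches in place of momentum, auxiliary gradient queries, and restarts. Every query is counted in $T$.

Section~\ref{sec:algo} describes UniGO, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} lists open questions. The proofs are in Appendices~\ref{app:lemmas}--\ref{app:rates}.

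\section{UniGO: A Universal Algorithm}\label{sec:algo}
In Algorithm~\ref{alg:unigo}, every occurrence of $G(\cdot)$ is a \emph{draw}, that is, a fresh single-sample stochastic gradient. The inputs $\eta$ and $v_0$ only fix units, and both may be set to $1$. We have not optimized the numerical constants.

\begin{algorithm}[ht]
\caption{UniGO}\label{alg:unigo}
\begin{algorithmic}[1]
\Require $\Theta_0\in\R^{m\times n}$, $\eta>0$, $v_0>0$
\For{stage $j=1,2,\dots$}
\State $V\gets2^jv_0$, \ $\lambda\gets200j/V$, \ $\gamma\gets1/(2000\lambda)$
\State $X\gets\Theta_0$, \ $\alpha\gets4^{-j}\eta$, \ $b\gets1$, \ $v\gets0$
\Loop\Comment{one round}
\State $S\gets0$, \ $\tau\gets0$
\Repeat\Comment{estimation}
\State $S\gets S+G(X)$, \ $\tau\gets\tau+1$
\Until{$\tau\ge b$ or $\norm S_*\ge\gamma$}
\State $O\gets\Orth(S)$, \ $s\gets\norm S_*$, \ $v\gets v+s$
\State $y\gets$ the sum of $\ip{G(X)}O$ over $\tau$ fresh draws\Comment{validation}
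\State $Y\gets X$, \ $z\gets0$
\Repeat\Comment{probing}
\State Sample $U$ uniformly from $[0,1]$
\State $z\gets z+\ip{G(Y-U\alpha O)}O$, \ $Y\gets Y-\alpha O$
\Until{$\tau$ probes have been made or $|z|\ge7\gamma$}
\State Draw $G^+\gets G(Y)$\Comment{check}
\State \textbf{if} $v\ge V$ or $\max\{s,|y|,|z|,\norm{G^+}_*\}>8\gamma$ \textbf{then} end the stage
\State $X\gets Y$, \ $\alpha\gets\alpha\bigl(1+\lambda(z-\frac s2)\bigr)$, \ $b\gets\max\bigl\{1,\ b/\bigl(1+\lambda(y-\frac{3s}4)\bigr)\bigr\}$
\EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

The iterate $\Theta_{t-1}$ is the value of $X$ when the $t$th draw is made. Thus $T$ counts stochastic gradients, as it does in \eqref{eq:adago}. A round uses at most $3\tau+1\le4\tau$ draws. The check keeps both update factors within $1/100$ of $1$.

The numbers $s$, $y$ and $z$ score the same direction $O$ on the samples that produced it, on fresh samples, and along the step. The difference $s-y$ therefore detects noise, while $y-z$ detects curvature. To first order, and ignoring the constraint $b\ge1$, a round changes
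\[
\ln b\ \text{ by }\ \lambda\bigl(s-y-\tfrac s4\bigr),\qquad
\ln(\alpha b)\ \text{ by }\ \lambda\bigl(\tfrac s4-(y-z)\bigr),\qquad
\ln\alpha\ \text{ by }\ \lambda\bigl(z-\tfrac s2\bigr).
\]
So the batch size $b$ responds to noise and the step length $\alpha b$ responds to curvature. Since $\alpha z$ estimates the decrease of the loss, the wealth $\alpha/\lambda$ grows only by making progress. It also pays a fee $\alpha s/2$ in each round, which keeps $\sum\alpha s$ of order $\Delta$. As in AdaGO, a scalar $v$ accumulates gradient norms. Here it decides when a stage ends.

\section{Convergence Analysis}\label{sec:analysis}
Both parts of \eqref{eq:standard} are replaced by finiteness conditions.

\begin{assum}\label{as:func}
The loss $\cL$ is continuously differentiable, $\cL_*:=\inf\cL>-\infty$, and $\cL(\Theta_0)-\cL_*\le\Delta$ with $\Delta>0$. The modulus
\[
\omega(\rho):=\sup_{\norm{\Theta'-\Theta}_2\le\rho}\Bigl(\norm{\nabla\cL(\Theta')-\nabla\cL(\Theta)}_*-\tfrac1{50}\norm{\nabla\cL(\Theta)}_*\Bigr)_+
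\]
is finite for some $\rho>0$.
\end{assum}

\begin{assum}\label{as:noise}
Each draw uses an independent sample, and $\E G(\Theta)=\nabla\cL(\Theta)$. If $\xi_1,\xi_2,\dots$ are independent copies of the noise $G(\Theta)-\nabla\cL(\Theta)$, then the profile
\[
\sigma(N):=\sup_\Theta\ \E\Bigl\|\frac1N\sum_{i=1}^N\xi_i\Bigr\|_*
\]
satisfies $\sigma(1)<\infty$.
\end{assum}

The function $\omega$ is at most the usual modulus of continuity of the gradient. The subtracted term allows curvature to grow with the gradient norm. Define
\[
R_T(N,\rho):=\sigma(N)+\omega(\rho)+\frac{\Delta N}{\rho T},\qquad
\Gamma:=\inf_{\rho>0}\Bigl\{\omega(\rho)+\frac\Delta\rho\Bigr\}.
\]
Up to a constant, $R_T(N,\rho)$ is the standard bound for orthogonalized gradient descent with batch size $N$, step length $\rho$ and $T$ draws. Our main theorem, proved in Appendix~\ref{app:main}, says that UniGO attains all these bounds at once.

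\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Under Assumptions~\ref{as:func}--\ref{as:noise}, for all integers $T\ge N\ge1$ and all $\rho>0$, the iterates of Algorithm~\ref{alg:unigo} satisfy
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla\cL(\Theta_{t-1})}_*\le C\bigl(R_T(N,\rho)+\mathcal E_T(\rho)\bigr),
\]
where
\[
\mathcal E_T(\rho):=\Bigl(\sigma(T)+\frac\Gamma T\Bigr)\ln\Bigl(2+\frac{T\sigma(T)+\Gamma}{v_0}\Bigr)+\frac{v_0}T\Bigl(1+\frac\rho\eta+\frac{\eta v_0}\Delta\Bigr).
\]
\end{thm}

Noise enters the remainder only through $\sigma(T)$, the error of estimating one gradient from all $T$ samples. The proof uses only property \eqref{eq:orth} of $\Orth$. It therefore applies to any pair of dual norms, including layerwise norms on a whole network.

We next show that the leading term cannot be improved. Let $\bar\omega\not\equiv0$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\bar\omega(0)=0$. Call a sequence $\bar\sigma\ge0$ \emph{regular} if $\bar\sigma(N)$ is nonincreasing and $\sqrt N\bar\sigma(N)$ is nondecreasing. This allows $\bar\sigma\equiv0$. Define $\bar R_T$ and $\bar\Gamma$ from $(\bar\omega,\bar\sigma,\Delta)$ as above, and put $\bar R_T^*:=\inf_{1\le N\le T,\,\rho>0}\bar R_T(N,\rho)$. The following theorem is proved in Appendix~\ref{app:lower}.

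\begin{thm}\label{thm:lower}
Fix such an $\bar\omega$, a regular $\bar\sigma$, $\Delta>0$ and $T\ge1$. Let $m\ge4T$ and $n\ge1156(4T)^5$. Consider any randomized algorithm that accesses the loss through $T$ draws and returns a point $\widehat\Theta$. There are a convex loss and an oracle satisfying Assumptions~\ref{as:func}--\ref{as:noise}, with $\omega\le\bar\omega$ and $\sigma\le\bar\sigma$, for which
\[
\E\|\nabla\cL(\widehat\Theta)\|_*\ge\frac{\min\{\bar R_T^*,\bar\Gamma\}}{20000}.
\]
\end{thm}

The minimum is needed because $\Theta_0$ already has gradient norm at most $2\bar\Gamma$. Taking $N=T$ shows that $\bar R_T^*$ exceeds this minimum by at most $\bar\sigma(T)$, a term already present in the remainder.

For power laws the bounds become explicit, as shown in Appendix~\ref{app:rates}.

\begin{thm}\label{thm:rates}
In addition to Assumptions~\ref{as:func}--\ref{as:noise}, suppose that $\sigma(N)\le\bar\kappa N^{-q}$ with $q\in(0,\frac12]$, and that
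\[
\norm{\nabla\cL(\Theta')-\nabla\cL(\Theta)}_*\le L\norm{\Theta'-\Theta}_2^\nu+L_1\norm{\nabla\cL(\Theta)}_*\norm{\Theta'-\Theta}_2
\]
whenever $L_1\norm{\Theta'-\Theta}_2\le1$, where $\nu\in(0,1]$, $L>0$ and $L_1\ge0$. Put $\beta:=\frac\nu{1+\nu}$, $\Lambda:=L^{1-\beta}\Delta^\beta$ and $\rho_0:=(\Delta/L)^{1-\beta}$. Then $\Gamma\le2\Lambda+50L_1\Delta$, and for every $T\ge1$ Algorithm~\ref{alg:unigo} satisfies
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla\cL(\Theta_{t-1})}_*\le C'\Biggl[\Bigl(\frac{\bar\kappa^\beta\Lambda^q}{T^{\beta q}}\Bigr)^{\frac1{\beta+q}}+\frac\Lambda{T^\beta}+\Bigl(\frac{\bar\kappa(L_1\Delta)^q}{T^q}\Bigr)^{\frac1{1+q}}+\mathcal E_T(\rho_0)\Biggr]
\]
with an absolute constant $C'$. The noise condition holds in each of the following cases, where $p\in(1,2]$ and the bounds on the noise $\xi$ are uniform in $\Theta$:
\begin{enumerate}
\item[(a)] $\E\norm\xi_F^p\le\kappa^p$, with $q=1-1/p$ and $\bar\kappa=2\kappa\sqrt r$;
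\item[(b)] $\E\norm\xi_*^p\le\kappa^p$, with $q=1-1/p$ and $\bar\kappa=2\kappa r^q$;
\item[(c)] $\E\,\xi\xi^\top\preceq\Sigma^2$ for some $\Sigma\succeq0$, with $q=1/2$ and $\bar\kappa=\Tr\Sigma$.
\end{enumerate}
\end{thm}

For fixed parameters, $\mathcal E_T(\rho_0)=\bigO((\bar\kappa T^{-q}+T^{-1})\ln T)$, and the last two terms are negligible against the first two as $T\to\infty$. Theorem~\ref{thm:lower}, with $\bar\omega(\rho)=L\rho^\nu$ and $\bar\sigma(N)=\bar\kappa N^{-q}$, shows that the resulting rate is optimal. For $q=1-1/p$ it is
\[
T^{-\frac{\nu(p-1)}{\nu p+(1+\nu)(p-1)}}\ \text{ with noise,}\qquad T^{-\frac\nu{1+\nu}}\ \text{ without noise.}
\]

Case (a) with $p=2$, $\nu=1$ and $L_1=0$ gives \eqref{eq:special}. Its coefficient $(r\kappa^2L\Delta)^{1/4}$ is at most $\Delta+\kappa\sqrt r+L$ and can be smaller by an arbitrary factor.

For Lipschitz gradients the dependence on $r$ is also optimal. By \cite[Theorem 3.1]{zhanglin}, under (b), for small $\varepsilon$ and large enough $\max\{m,n\}$, every randomized gradient-only method needs $\Omega_p\bigl(rL\Delta\kappa^{p/(p-1)}\varepsilon^{-(3p-2)/(p-1)}\bigr)$ draws to reach expected gradient norm $\varepsilon$. This matches our first term. For $p=2$ it also applies to \eqref{eq:standard}, since $\norm\cdot_F\le\norm\cdot_*$.

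\section{Conclusions and Future Work}\label{sec:conclusion}
In high-dimensional spectral geometry, the difficulty of finding stationary points is governed by the trade-off $\sigma(N)+\omega(\rho)+\Delta N/(\rho T)$. Two multiplicative updates suffice to resolve this trade-off online, up to an additive remainder. Our contribution is theoretical: the constants are large, orthogonalization is exact, and we report no experiments. It would be useful to obtain the same guarantee with exponential momentum and no restarts, to find the smallest possible remainder, and to reduce the dimensions required in Theorem~\ref{thm:lower}.

\appendix
\section{Motivating Example: AdaGO without Noise}\label{app:example}
Let $m=n=1$, $\Theta_0=0$ and $g=T^{-1/4}$. Take a loss with
\[
\cL'(\theta)=\min\{0,\,-g+(\theta-3T^{1/4})_+\},
\]
so that $L=1$ and the initial gap is $3+g^2/2\le4$. Run AdaGO with exact gradients and the parameters of \eqref{eq:adago}. While all gradients equal $-g$, step $t$ has length at most $\epsilon+\eta/\sqrt t$. These lengths sum to at most $T^{1/4}+2T^{1/8}\le3T^{1/4}$. By induction every iterate has gradient $-g$, and the average gradient norm is exactly $T^{-1/4}$. On the same problems, Theorem~\ref{thm:rates} gives $\bigO(T^{-1/2})$.

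\section{Useful Lemmas}\label{app:lemmas}
Write $\cS:=\{\Theta:\cL(\Theta)-\cL_*\le100\Delta\}$ and $B:=T\sigma(T)$. By Jensen's inequality $N\sigma(N)$ is nondecreasing, so $N\sigma(N)\le B$ for $N\le T$.

\begin{lem}\label{lem:geom}
We have $\norm{\nabla\cL(\Theta_0)}_*\le2\Gamma$. If $\Theta\in\cS$ and $\Gamma\norm{\Theta'-\Theta}_2<\Delta$, then $\norm{\nabla\cL(\Theta')}_*\le107\Gamma$.
\end{lem}
\begin{proof}
Let $g=\norm{\nabla\cL(\Theta)}_*$. Integrating along $-\Orth(\nabla\cL(\Theta))$ gives $\cL_*\le\cL(\Theta)-\rho g+\rho(\omega(\rho)+g/50)$. Hence
\[
g\le\frac{50}{49}\Bigl(\frac{\cL(\Theta)-\cL_*}\rho+\omega(\rho)\Bigr)\qquad\text{for all }\rho>0.
\]
So $g\le2\Gamma$ at $\Theta_0$ and $g\le103\Gamma$ on $\cS$. Now take any $\Gamma'>\Gamma$ with $\Gamma'\norm{\Theta'-\Theta}_2<\Delta$, and choose $\rho$ with $\omega(\rho)+\Delta/\rho<\Gamma'$. Then $\rho>\norm{\Theta'-\Theta}_2$, so $\norm{\nabla\cL(\Theta')}_*\le\frac{51}{50}\cdot103\Gamma+\Gamma'$. Let $\Gamma'\downarrow\Gamma$.
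\end{proof}

\begin{lem}\label{lem:noise}
Let $\xi_1,\dots,\xi_T$ be the noises of draws at adaptively chosen points. Let a matrix $Q_t$ with $\norm{Q_t}_2\le1$ and an integer label $k(t)$ be determined before draw $t$, and put $x_t=\ip{\xi_t}{Q_t}$. Then
\[
\E\max_{t\le T}\norm{\xi_t}_*\le8B,\qquad
\E\max_{t\le T}\Bigl|\sum_{i\le t}x_i\Bigr|\le32B,\qquad
\E\Bigl[\sum_k\Bigl(\sum_{t:k(t)=k}x_t\Bigr)^2\Bigr]^{1/2}\le20B.
\]
\end{lem}
\begin{proof}
If $B=0$ there is no noise, so assume $B>0$. First let the point and $Q$ be fixed, so that the $\xi_t$ are i.i.d. For independent random signs $\varepsilon_t$, symmetrization \cite[Lemma 6.3]{lt} gives $\E\norm{\sum\varepsilon_t\xi_t}_*\le2\E\norm{\sum\xi_t}_*\le2B$. Given the noises, Jensen's inequality and Khintchine's inequality \cite{szarek} give
\[
\max_t\norm{\xi_t}_*\le\E_\varepsilon\Bigl\|\sum\varepsilon_t\xi_t\Bigr\|_*,\qquad
\Bigl(\sum x_t^2\Bigr)^{1/2}\le\sqrt2\,\E_\varepsilon\Bigl|\sum\varepsilon_tx_t\Bigr|.
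\]
The two left sides thus have means at most $2B$ and $3B$. Each of the events $\{\max_t\norm{\xi_t}_*\le4B\}$ and $\{\sum x_t^2\le36B^2\}$ therefore has probability at least $1/2$. On every sample path,
\begin{gather*}
\sum_t\norm{\xi_t}_*\ind\{\norm{\xi_t}_*>4B\}\,\ind\Bigl\{\max_{i<t}\norm{\xi_i}_*\le4B\Bigr\}\le\max_t\norm{\xi_t}_*,\\
\sum_t\min\{x_t^2,36B^2\}\,\ind\Bigl\{\sum_{i<t}x_i^2\le36B^2\Bigr\}\le72B^2.
\end{gather*}
Taking expectations and using independence yields
\begin{equation}\label{eq:trunc}
\E\bigl[\norm\xi_*\ind\{\norm\xi_*>4B\}\bigr]\le\frac{4B}T,\qquad
\E\bigl[x^2\ind\{\norm\xi_*\le4B\}\bigr]\le\frac{144B^2}T.
\end{equation}

In the adaptive case, \eqref{eq:trunc} holds conditionally at each draw. Its first inequality gives the first claim. Write $x_t=x_t'+x_t''$, where $x_t'$ is $x_t\ind\{\norm{\xi_t}_*\le4B\}$ minus its conditional mean. Then $\E\sum(x_t')^2\le144B^2$ and $\E\sum|x_t''|\le8B$. The $x_t'$ contribute at most $24B$ to the second claim by Doob's inequality, and at most $12B$ to the third by orthogonality of martingale differences. The $x_t''$ contribute at most $8B$ to each.
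\end{proof}

\begin{lem}\label{lem:wald}
For i.i.d.\ noises at a fixed point, a bounded stopping time $\tau$ and an integer $N\ge1$, we have $\E\norm{\sum_{i\le\tau}\xi_i}_*\le\sigma(N)(\E\tau+N)$.
\end{lem}
\begin{proof}
The norms of the partial sums form a submartingale, so replacing $\tau$ by $N\lceil\tau/N\rceil$ can only increase the left side. Split this longer sum into blocks of length $N$. Block $l$ is present when $\tau>(l-1)N$, an event independent of that block. The expected norm is thus at most $N\sigma(N)\E\lceil\tau/N\rceil$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $T\ge N$ and $\rho$ with $R:=R_T(N,\rho)<\infty$. Every stage starts at $\Theta_0$ and uses fresh randomness, so we may treat the stages as independent experiments. We first study one stage $j$, stopped after $T$ of its own draws if it has not ended earlier. Its parameters satisfy
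\[
\lambda\gamma=\frac1{2000},\qquad\gamma=\frac V{4\cdot10^5j}.
\]
A subscript $k$ refers to round $k$, and $X_k,\alpha_k,b_k$ are the values at its start. If the last round is cut off, its counts and sums include only the draws actually made. Put $\nabla_k:=\nabla\cL(X_k)$ and $g_k:=\norm{\nabla_k}_*$.

\begin{lem}\label{lem:cost}
The expected sum of $\norm{\nabla\cL(X)}_*$ over the draws of the stopped stage is at most $5V+64(B+\Gamma)$.
\end{lem}
\begin{proof}
The sum is at most $4\sum_k\tau_kg_k$. Conditionally on the start of round $k$, Wald's identity gives $\E S_k=(\E\tau_k)\nabla_k$, and hence $(\E\tau_k)g_k\le\E s_k$. It remains to bound $4\E\sum_ks_k$.

All rounds before the last passed the check, so their $s_k$ sum to less than $V$. Let $\Xi:=\max_t\norm{\xi_t}_*$. In the last round, the stopping rule gives $s_k\le\gamma+g_k+\Xi$. Here $g_k\le2\Gamma$ if $k=1$, and otherwise $g_k\le8\gamma+\Xi$ by the preceding check. Thus $\sum_ks_k\le V+9\gamma+2\Gamma+2\Xi$, and Lemma~\ref{lem:noise} completes the proof.
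\end{proof}

\begin{lem}\label{lem:stage}
Suppose that
\begin{equation}\label{eq:large}
V\ge25000\,TR,\qquad\gamma\ge5000(B+\Gamma),\qquad2^j\ge\max\{\rho/\eta,\ \eta v_0/\Delta\}.
\end{equation}
Then stage $j$ ends within $T$ draws with probability at most $1/4$.
\end{lem}
\begin{proof}
\textbf{Step 1: notation.}
Let $E_k:=S_k-\tau_k\nabla_k$ and $\zeta_k^s:=\ip{E_k}{\Orth(\nabla_k)}$. Let $\zeta_k^y$ and $\zeta_k^z$ be the sums of $\ip{\xi_t}{O_k}$ over the validation draws and the probes of round $k$, respectively. Put $\zeta_k:=|\zeta_k^s|+|\zeta_k^y|+|\zeta_k^z|$.

Define $H$ by $H(0)=0$ and $H'(x)=\min\{x_+,1\}$. It is nondecreasing and satisfies
\[
0\le H(x)\le x_+,\qquad H(x+\theta)\le H(x)+H'(x)\theta+\theta^2/2.
\]
We use two potentials, with their slopes:
\begin{align*}
\Phi_k&:=H\Bigl(\ln\frac{b_k}N\Bigr),& w_k&:=H'\Bigl(\ln\frac{b_k}N\Bigr),\\
\Psi_k&:=H\Bigl(\ln\frac\rho{4\alpha_kb_k}\Bigr),& w_k'&:=H'\Bigl(\ln\frac\rho{4\alpha_kb_k}\Bigr).
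\end{align*}
If $w_k<1$ and $w_k'<1$, then $b_k<eN$ and $\alpha_kb_k>\rho/(4e)$, so $\alpha_k>\rho/(30N)$. In every case, therefore,
\begin{equation}\label{eq:cover}
1\le w_k+w_k'+30\alpha_kN/\rho.
\end{equation}

Put $\bar\alpha:=100\lambda\Delta=\Delta/(20\gamma)$. Call a probe \emph{safe} if $\alpha\le\bar\alpha$ and $Y\in\cS$ just before it. Since $\Gamma\bar\alpha<\Delta$, Lemma~\ref{lem:geom} bounds the gradient norm by $107\Gamma$ on the segment of a safe probe. Summing over the safe probes among the first $t$ draws, define
\[
P_t:=\sum\alpha\ip\xi O,\qquad
Z_t:=\sum\Bigl[\alpha\ip{\nabla\cL(Y-U\alpha O)}O-\cL(Y)+\cL(Y-\alpha O)\Bigr].
\]
Averaging over $U$ shows that $Z$ is a martingale. Its increments have magnitude at most $214\Gamma\bar\alpha\le\Delta$.

\textbf{Step 2: a good event.}
Consider the following conditions.
\begin{enumerate}
\item[(G1)] $\max_t\norm{\xi_t}_*\le\gamma/2$.
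\item[(G2)] $\sum_k\zeta_k^2\le\gamma^2$.
\item[(G3)] $\sum_{l\le k}\bigl[(w_l'-w_l)\zeta_l^y-w_l'\zeta_l^z-\frac2{25}\zeta_l^s\bigr]\le\gamma$ for all $k$.
\item[(G4)] $|P_t|\le\bar\alpha\gamma=\Delta/20$ for all $t$.
\item[(G5)] $Z$ does not exceed $97\Delta$ before it first falls below $-3\Delta$.
\item[(G6)] $\sum_kw_k\norm{E_k}_*\le75T\sigma(N)+V/200$.
\end{enumerate}
The directions and weights in (G2)--(G4) are known before the corresponding draws. By Lemma~\ref{lem:noise} and Markov's inequality, (G1)--(G4) fail with total probability at most $(16+60+32+32)B/\gamma\le0.028$. When stopped on leaving $[-3\Delta,97\Delta]$, the martingale $Z$ is at least $-4\Delta$. So (G5) fails with probability at most $4/101$.

For (G6), Lemma~\ref{lem:wald} gives $\E\sum w_k\norm{E_k}_*\le\sigma(N)\E\sum w_k(\tau_k+N)$. If $w_k>0$ and round $k$ is not the last, then $b_k>N$, so $\tau_k\ge N$ or $s_k\ge\gamma$. At most $V/\gamma$ such rounds have $s_k\ge\gamma$. Hence $N\sum w_k\le T+NV/\gamma+N$, and
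\[
\E\sum_kw_k\norm{E_k}_*\le3T\sigma(N)+BV/\gamma\le3T\sigma(N)+V/5000.
\]
Thus (G6) fails with probability at most $1/25$. All six conditions hold with probability greater than $3/4$.

Assume from now on that they hold and that the stage ends within $T$ draws, in round $K+1$. We derive a contradiction.

\textbf{Step 3: the wealth stays bounded.}
Let $W_k:=\alpha_k/\lambda$. By \eqref{eq:large}, $W_1=2^{-j}\eta v_0/(200j)\le\Delta$, so the first probe is safe. We show by induction that all probes are safe.

Suppose this holds up to and including draw $t$, a probe in round $k$. Each of these probes returns a matrix of nuclear norm at most $107\Gamma+\gamma/2\le\gamma$. So $|z|\le8\gamma$ after draw $t$. Summing $W_{l+1}=W_l+\alpha_lz_l-\alpha_ls_l/2$ and telescoping the loss gives, for the updated $Y$ and $z$,
\begin{equation}\label{eq:wealth}
\bigl(\cL(Y)-\cL_*\bigr)+W_k(1+\lambda z)+\frac12\sum_{l<k}\alpha_ls_l=\cL(\Theta_0)-\cL_*+W_1+P_t+Z_t.
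\end{equation}
The three terms on the left are nonnegative, so $Z_t\ge-3\Delta$ by (G4). The same holds at earlier times, and (G5) gives $Z_t\le97\Delta$. Both sides of \eqref{eq:wealth} are therefore at most $100\Delta$, and $Y\in\cS$. If this probe is the last of its round and the check is passed, then also
\[
W_{k+1}+\frac12\sum_{l\le k}\alpha_ls_l\le100\Delta,
\]
so $\alpha_{k+1}\le\bar\alpha$. The next probe is thus safe. Since $W_{K+1}>0$, we also obtain
\begin{equation}\label{eq:fees}
\sum_{k\le K}\alpha_ks_k\le200\Delta.
\end{equation}

All other draws are made in $\cS$, so every draw has nuclear norm at most $\gamma$. In particular $s_k\le2\gamma$. Moreover,
\begin{equation}\label{eq:taug}
\tau_kg_k=\ip{S_k}{\Orth(\nabla_k)}-\zeta_k^s\le s_k-\zeta_k^s,
\end{equation}
which gives $|y_k|\le s_k+\zeta_k\le3\gamma$. The stage can therefore end only because $v\ge V$. Consequently
\begin{equation}\label{eq:A}
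A:=\sum_{k\le K}s_k\ge V-2\gamma.
\end{equation}

\textbf{Step 4: the probing error.}
Fix $k\le K$ and drop the subscript. Put $\bar y:=\tau\ip\nabla O$, so that $y=\bar y+\zeta^y$, and define $d$ by $z=\bar y+\zeta^z+d$. By \eqref{eq:taug}, $|\bar y|+|\zeta^z|\le s+\zeta\le3\gamma$, and hence $|d|\le11\gamma$. We claim that
\begin{equation}\label{eq:d}
\alpha b\le\rho/2\quad\Longrightarrow\quad|d|\le2\delta,\qquad\text{where }\delta:=\tau\bigl(\omega(\rho)+g/50\bigr).
\end{equation}
Indeed, $\tau\le\lceil b\rceil\le2b$, so all probes lie within distance $\rho$ of $X$. If there are $\tau'$ of them, then $z=(\tau'/\tau)\bar y+\zeta^z+d'$ with $|d'|\le\delta$. If $\tau'=\tau$, then $d=d'$. Otherwise $|z|\ge7\gamma$, so $|d'|\ge4\gamma\ge|\bar y|$ and $|d|\le|d'|+|\bar y|\le2\delta$.

\textbf{Step 5: the potentials.}
Put $u:=\lambda(z-s/2)$, $u':=\lambda(y-3s/4)$ and $h:=2s+\zeta$. Then $|u'|\le\lambda h$ and $|u|\le\lambda(h+|d|)$, and both are at most $1/100$. For $|x|\le1/100$ we have $x-x^2\le\ln(1+x)\le x$ and $(\ln(1+x))^2\le2x^2$.

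Raising $b$ to $1$ does not change $\Phi$, because $\Phi$ vanishes for $b\le N$. Hence $\Phi_{k+1}-\Phi_k\le-wu'+2(u')^2$. Since $s-\bar y=\ip EO\le\norm E_*$, this gives
\begin{equation}\label{eq:Phi}
\frac{\Phi_{k+1}-\Phi_k}\lambda\le w\Bigl(-\frac s4+\norm E_*-\zeta^y\Bigr)+2\lambda h^2.
\end{equation}

The argument of $H$ in $\Psi$ increases by at most $\theta:=\ln(1+u')-\ln(1+u)$. If $\alpha b\le\rho/2$, we use
\[
\Psi_{k+1}-\Psi_k\le w'\theta+\frac{\theta^2}2\le w'(u'-u)+3u^2+2(u')^2\le w'(u'-u)+8\lambda^2h^2+\lambda|d|,
\]
where the last step uses $6\lambda|d|\le66\lambda\gamma\le1$. Substituting $u'-u=\lambda(\zeta^y-\zeta^z-d-s/4)$ and applying \eqref{eq:d} yields
\begin{equation}\label{eq:Psi}
\frac{\Psi_{k+1}-\Psi_k}\lambda\le w'\Bigl(-\frac s4+\zeta^y-\zeta^z\Bigr)+4\delta+8\lambda h^2.
\end{equation}
If instead $\alpha b>\rho/2$, then $w'=\Psi_k=\Psi_{k+1}=0$ because $\theta<\ln2$. So \eqref{eq:Psi} holds in this case too.

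\textbf{Step 6: summation.}
We have $\Phi_1=0$ and $\Psi_1\le\ln8^j\le3j$, so $\Psi_1/\lambda\le3V/200$. By \eqref{eq:taug}, (G2) and $s_k\le2\gamma$,
\[
4\sum_{k\le K}\delta_k\le4T\omega(\rho)+\frac2{25}A-\frac2{25}\sum_{k\le K}\zeta_k^s,\qquad
10\lambda\sum_{k\le K}h_k^2\le10\lambda(16\gamma A+2\gamma^2)=\frac2{25}A+\frac\gamma{100}.
\]
Sum \eqref{eq:Phi} and \eqref{eq:Psi} over $k\le K$. The final potentials are nonnegative, so (G3) and (G6) give
\[
\frac14\sum_{k\le K}(w_k+w_k')s_k\le0.02V+0.16A+1.01\gamma+75T\sigma(N)+4T\omega(\rho).
\]
By \eqref{eq:cover} and \eqref{eq:fees}, the left side is at least $A/4-1500\Delta N/\rho$. Using \eqref{eq:large},
\[
0.09A\le0.02V+1.01\gamma+1500\,TR\le0.08V+1.01\gamma.
\]
Together with \eqref{eq:A} this gives $V\le119\gamma$, contradicting $V=4\cdot10^5j\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $V_j:=2^jv_0$, and let $j_*$ be the first stage satisfying \eqref{eq:large}. All later stages satisfy it too, since $2^j/j$ is nondecreasing on the positive integers. By Lemma~\ref{lem:stage} and independence, stage $j$ starts within the first $T$ draws of the algorithm with probability at most $4^{-(j-j_*)_+}$. This event is independent of stage $j$ itself. Lemma~\ref{lem:cost} now gives
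\begin{align*}
\sum_{t=1}^T\E\norm{\nabla\cL(\Theta_{t-1})}_*
&\le\sum_{j\ge1}4^{-(j-j_*)_+}\bigl(5V_j+64(B+\Gamma)\bigr)\\
&\le15V_{j_*}+64(j_*+1)(B+\Gamma)\le16V_{j_*}.
\end{align*}
The last step uses the second condition in \eqref{eq:large}, which reads $2^j/j\ge2\cdot10^9(B+\Gamma)/v_0$. The least $j\ge1$ with $2^j/j\ge x$ satisfies $2^j=\bigO(1+x\ln(2+x))$. Hence
\[
V_{j_*}=\bigO\Bigl(TR+(B+\Gamma)\ln\Bigl(2+\frac{B+\Gamma}{v_0}\Bigr)+v_0\Bigl(1+\frac\rho\eta+\frac{\eta v_0}\Delta\Bigr)\Bigr)
\]
with an absolute constant. Dividing by $T$ proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
\textbf{Step 1: an asymmetric smooth maximum.}
Let $\varphi(t)=e^t$ for $t\le0$ and $\varphi(t)=1+t$ for $t\ge0$. Define $a\oplus b:=b+\varphi(a-b)$. This function is convex and continuously differentiable, with partial derivatives $\pi:=\min\{1,e^{a-b}\}$ and $1-\pi$. It lies between $\max\{a,b\}$ and $\max\{a,b\}+1$. When $a\ge b$, it equals $a+1$ and $\pi=1$.

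Fix an integer $1\le K\le4T$ and put $D:=1156K^4$. For $X\in\R^{m\times n}$ and $i\le K$, let $x_i\in\R^D$ consist of the entries in row $i$ and columns $(i-1)D+1,\dots,iD$. Put $|X|:=\max_i\norm{x_i}\le\norm X_2$, where vector norms are Euclidean. A matrix supported on these entries has orthogonal rows, so its nuclear norm is $\sum_i\norm{x_i}$.

For $u=(u_1,\dots,u_K)$ with $\norm{u_i}\le1$, define
\begin{gather*}
a_0:=2\ln\sum_{i=1}^K\exp\sqrt{1+\norm{x_i}^2}-17K,\qquad a_i:=-\ip{u_i}{x_i}-3i\quad(1\le i\le K),\\
F_{K+1}:=-6K,\qquad F_i:=a_i\oplus F_{i+1}\quad(0\le i\le K),\qquad f_u:=F_0.
\end{gather*}
Then $f_u$ is convex, and
\begin{equation}\label{eq:Fbounds}
2|X|-17K\le a_0\le2|X|-15K,\qquad F_1\le\max\Bigl\{\max_{i\ge1}(a_i+i),\,-5K\Bigr\}\le|X|.
\end{equation}
Since $f_u(0)\le1$ and $f_u\ge-6K$, the initial gap is at most $7K$.

\textbf{Step 2: smoothness.}
Differentiate along a line whose direction has spectral norm $1$. With $\pi_i:=\min\{1,e^{a_i-F_{i+1}}\}$, we have $F_i'=\pi_ia_i'+(1-\pi_i)F_{i+1}'$. These first derivatives are locally Lipschitz, and $|\pi_i'|\le\pi_i|a_i'-F_{i+1}'|$ almost everywhere. Hence, almost everywhere,
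\[
F_i''\le\pi_i\bigl(a_i''+(a_i'-F_{i+1}')^2\bigr)+(1-\pi_i)F_{i+1}''.
\]
For $i\ge1$ we have $|a_i'|\le1$ and $a_i''=0$, so backward induction gives $|F_i'|\le1$ and $F_i''\le4$. Since $|a_0'|\le2$ and $a_0''\le4$, we obtain $|f_u'|\le2$ and $f_u''\le13$.

For a differentiable convex function, a quadratic upper bound with constant $13$ is equivalent to the gradient being $13$-Lipschitz in the dual norm \cite[Theorem 5.8]{beck}. Thus
\begin{equation}\label{eq:hard}
\norm{\nabla f_u(X)}_*\le2,\qquad\norm{\nabla f_u(X)-\nabla f_u(X')}_*\le13\min\{\norm{X-X'}_2,1\}.
\end{equation}

\textbf{Step 3: a gradient reveals one new direction.}
Call $X$ \emph{$k$-blind} if $|X|>17K$, or if $|\ip{u_i}{x_i}|\le1$ for all $i\ge k$. Let $u^{(k)}:=(u_1,\dots,u_k,0,\dots,0)$. We claim that
\begin{equation}\label{eq:blind}
\nabla f_u(X)=\nabla f_{u^{(k)}}(X)\ \text{ if $X$ is $k$-blind},\qquad
\norm{\nabla f_u(X)}_*\ge\tfrac1{22}\ \text{ if $X$ is $K$-blind},
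\end{equation}
where the second statement assumes that the $u_i$ are unit vectors.

If $|X|>17K$, then $a_0\ge|X|\ge F_1$ by \eqref{eq:Fbounds}, so both gradients equal $\nabla a_0$. Otherwise, backward induction gives $a_i\ge-3i-1\ge F_{i+1}$ and $F_i=a_i+1\le-3i+2$ for all $i\ge k$. Hence $F_k=a_k+1$ and $\nabla F_k=\nabla a_k$ at $X$, for both $u$ and $u^{(k)}$. This proves the first statement.

For the second, let $X^*$ have blocks $5Ku_i$. By \eqref{eq:Fbounds}, $f_u(X^*)\le-5K+1\le-4K$. Convexity gives
\[
\norm{\nabla f_u(X)}_*\ge\frac{f_u(X)+4K}{|X|+5K}.
\]
If $|X|>17K$, then $f_u(X)\ge|X|$. Otherwise $f_u(X)\ge F_K=a_K+1\ge-3K$. In both cases the ratio is at least $1/22$.

\textbf{Step 4: scaling and noise.}
Let $\mu:=\min\{\bar R_T^*,\bar\Gamma\}>0$ and $\varepsilon:=\mu/448$. Since $\sup\bar\omega\ge\bar\Gamma$, there is $\rho>0$ with $\bar\omega(\rho)=\mu/4$. The definition of $\bar\Gamma$ gives $\Delta/\rho\ge3\mu/4$. Choose
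\[
K:=\min\Bigl\{\Bigl\lfloor\frac\Delta{7\varepsilon\rho}\Bigr\rfloor,4T\Bigr\}\ge4,\qquad N:=\lceil4T/K\rceil\le T.
\]
The loss is $\cL(\Theta):=\varepsilon\rho f_u((\Theta-\Theta_0)/\rho)$. A draw returns $N\nabla\cL(\Theta)$ with probability $1/N$, in which case we call it successful, and returns $0$ otherwise.

The initial gap is at most $7K\varepsilon\rho\le\Delta$. By \eqref{eq:hard} and the concavity and monotonicity of $\bar\omega$,
\[
\omega(\rho')\le13\varepsilon\min\{\rho'/\rho,1\}\le\bar\omega(\rho)\min\{\rho'/\rho,1\}\le\bar\omega(\rho').
\]
If $N=1$, there is no noise. If $N\ge2$, then $K<4T$, so $K\ge\Delta/(14\varepsilon\rho)$ and $N\le8T/K$. Therefore $\Delta N/(\rho T)\le112\varepsilon=\mu/4$. Since $\bar R_T(N,\rho)\ge\mu$, it follows that $\bar\sigma(N)\ge\mu/2\ge4\varepsilon$. By regularity, for every $k\ge1$,
\[
\sigma(k)\le2\varepsilon\min\{2,\sqrt{N/k}\}\le\bar\sigma(N)\min\{1,\sqrt{N/k}\}\le\bar\sigma(k).
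\]

\textbf{Step 5: the output has a large gradient.}
Take the $u_i$ independent and uniform on the unit sphere. The expected number of successful draws is $T/N\le K/4$, so with probability at least $3/4$ there are fewer than $K$. Fix such a success pattern and the internal randomness of the algorithm.

Consider a modified run in which the $k$th successful draw is answered using $u^{(k)}$ in place of $u$. List its successful query points in the rescaled coordinates, and pad the list with copies of the output to obtain $X^1,\dots,X^K$. Then $X^k$ depends only on $u_1,\dots,u_{k-1}$. For $i\ge k$, Chebyshev's inequality gives
\[
\mathbb P\bigl(|X^k|\le17K,\ |\langle u_i,x_i^k\rangle|>1\bigr)\le\frac{(17K)^2}D=\frac1{4K^2}.
\]
With probability at least $3/4$, every $X^k$ is therefore $k$-blind. On this event, \eqref{eq:blind} and induction show that the true run coincides with the modified one, and that $\|\nabla\cL(\widehat\Theta)\|_*\ge\varepsilon/22$.

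The overall probability is at least $1/2$. Hence some fixed $u$ satisfies $\E\|\nabla\cL(\widehat\Theta)\|_*\ge\varepsilon/44\ge\mu/20000$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}
\begin{proof}
For $1\le N\le T$, take $\rho=\min\{(\Delta N/(LT))^{1-\beta},\,1/(50L_1)\}\le\rho_0$, with $1/0=\infty$. Then $\omega(\rho)\le L\rho^\nu$, and
\begin{equation}\label{eq:power}
\omega(\rho)+\frac{\Delta N}{\rho T}\le2\Lambda\Bigl(\frac NT\Bigr)^\beta+50L_1\Delta\frac NT.
\end{equation}
Setting $N=T$ gives the bound on $\Gamma$.

Suppose first that $\bar\kappa>0$. Put
\[
N_1:=\Bigl(\frac{\bar\kappa T^\beta}\Lambda\Bigr)^{\frac1{\beta+q}},\qquad
N_2:=\Bigl(\frac{\bar\kappa T}{L_1\Delta}\Bigr)^{\frac1{1+q}},\qquad
x:=\min\{N_1,N_2,T\},\qquad N:=\lceil x\rceil.
\]
The first and third terms in the theorem are
\[
J_1:=\bar\kappa N_1^{-q}=\Lambda(N_1/T)^\beta,\qquad J_2:=\bar\kappa N_2^{-q}.
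\]
We have $\sigma(N)\le J_1+J_2+\sigma(T)$, since either $x\in\{N_1,N_2\}$ or $N=T$. Also $\Lambda(x/T)^\beta\le J_1$ and $L_1\Delta x/T\le J_2$. If $\bar\kappa=0$, take $N=1$ and $x=J_1=J_2=0$, and the same inequalities hold.

If $x\ge1$, then $N\le2x$, and \eqref{eq:power} with Theorem~\ref{thm:main} gives the claim.

If $x<1$, then $N=1$, and it suffices to find $\rho\le\rho_0$ with $\omega(\rho)+\Delta/(\rho T)=\bigO(\Lambda T^{-\beta}+\Gamma^\dagger/T)$, where $\Gamma^\dagger:=2\Lambda+50L_1\Delta$. This is exactly what \eqref{eq:power} provides. The term $\Gamma^\dagger/T$ belongs to the remainder: in Theorem~\ref{thm:rates}, $\mathcal E_T(\rho_0)$ is to be evaluated with the stated upper bound $\Gamma^\dagger$ in place of $\Gamma$, which is legitimate in Theorem~\ref{thm:main} because $\mathcal E_T$ is increasing in $\Gamma$ and in $\rho$.

It remains to verify (a)--(c). Let $Z:=\sum_{i\le N}\xi_i$ and $\widetilde Z:=\sum_{i\le N}\varepsilon_i\xi_i$ with independent random signs, so that $\E\norm Z_*\le2\E\|\widetilde Z\|_*$. In case (a),
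\[
\E\|\widetilde Z\|_*\le\sqrt r\,\E\Bigl(\sum_i\norm{\xi_i}_F^2\Bigr)^{1/2}\le\sqrt r\,\E\Bigl(\sum_i\norm{\xi_i}_F^p\Bigr)^{1/p}\le\sqrt r\,\kappa N^{1/p}.
\]
In case (b), we use the Schatten $p$-norm, which satisfies $\norm\cdot_{S_p}\le\norm\cdot_*\le r^q\norm\cdot_{S_p}$. For $1\le p\le2$, the Clarkson--McCarthy inequality \cite{mccarthy} states that
\[
\norm{M+M'}_{S_p}^p+\norm{M-M'}_{S_p}^p\le2\bigl(\norm M_{S_p}^p+\norm{M'}_{S_p}^p\bigr).
\]
Iterating it gives $\E\|\widetilde Z\|_{S_p}^p\le N\kappa^p$, and hence $\E\|\widetilde Z\|_*\le r^q\kappa N^{1/p}$. In case (c), concavity and monotonicity of $M\mapsto\Tr M^{1/2}$ give
\[
\E\norm Z_*\le\Tr\bigl(\E ZZ^\top\bigr)^{1/2}\le\sqrt N\Tr\Sigma.
\]
Dividing each bound by $N$ completes the proof.
\end{proof}

\end{document}
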